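# Learning DNF Formulas of Small Monotone Dimension without a Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty's monotone theory learns a DNF formula efficiently with membership and equivalence queries, provided the learner is given a small monotone basis. Feigelson and Hellerstein asked whether it is enough that such a basis exists. We show that it is, up to a quasi-polynomial loss. We give a deterministic algorithm that learns any function with $n$ variables, DNF size $m$, and monotone dimension $k$ in time
$$n^{O(1)}\,(km)^{O(\log^2 m)}.$$
When $m$ and $k$ are polynomial in $n$, this is $2^{O(\log^3 n)}$. The best previous bound we know for this case is the bound $2^{\tilde O(n^{1/3})}$ for arbitrary DNF formulas.

The algorithm never constructs a basis. It learns local rules that determine the value of the target at a point from its values at neighboring points. It applies to every Boolean function, with a running time governed by a parameter that we call the ambiguity dimension.

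We also settle the question of Feigelson and Hellerstein for the hypotheses used in the monotone theory, namely conjunctions of arbitrarily many unate DNF formulas. With these hypotheses, a number of queries polynomial in $n$, $m$, and $k$ suffices, but time polynomial in $n$, $m$, and $k$ suffices if and only if P = NP.

## 1 Introduction

### 1.1 Overview

The *monotone dimension* of a Boolean function is the least number of unate functions whose conjunction it is. The orientations of these unate functions form a *monotone basis*. Bshouty [9] showed that a function with $n$ variables and DNF size $m$ can be learned with membership and equivalence queries in time polynomial in $n$, $m$, and the size of a *given* basis.

Two classical algorithms work without being given a basis. One learns unate DNF formulas, which have dimension 1 [5]. The other runs in time polynomial in the DNF size and the CNF size of the target [9]. The CNF size bounds the dimension from above, but it can be exponential even when the dimension is 1. The functions of small DNF size and small dimension include both of these classes. They also include mixtures of the two, such as decision trees with unate DNF formulas at the leaves.

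Feigelson and Hellerstein [11, Section 1.2] asked whether DNF formulas can be learned, with membership and improper equivalence queries, in time polynomial in $n$, $m$, and the monotone dimension $k$. This is the general question behind their study of dimension 2. We address it with no restriction on $k$.

Our main result (Theorem 2) is a deterministic algorithm with running time $n^{O(1)}(km)^{O(\log^2 m)}$. It needs no advance knowledge of $k$, $m$, or a basis. It runs in quasi-polynomial time when $k$ and $m$ are quasi-polynomial in $n$, and in polynomial time when they are $2^{O((\log n)^{1/3})}$. By the usual simulation of equivalence queries [4], it also gives distribution-free PAC learning with membership queries.

The idea is as follows. Suppose we know a few bits of an assignment $a$, and we know the value of the target at each neighbor obtained by flipping one of those bits. We call the pattern of known bits *ambiguous* if this information can fail to determine the value at $a$. In Section 3 we show that $km$ fixed assignments extend all the ambiguous patterns. The learner does not find these assignments, but their existence gives an ordering of the cube in which all but a few points are determined by earlier neighbors.

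Following these dependencies could lead through exponentially many points. In Section 4 we choose them so that only quasi-polynomially many points are visited. This gives a learning algorithm for arbitrary Boolean functions (Theorem 1). In Section 5 we make the dependence on $n$ polynomial for DNF formulas.

Feigelson and Hellerstein proved that properly learning conjunctions of two unate DNF formulas is NP-hard, although polynomially many queries suffice. They inferred that an efficient algorithm for their question would probably not construct a basis of minimum size. In Section 6 we show that it cannot construct one of polynomial size either, unless P = NP. More precisely, allow conjunctions of any number of unate DNF formulas as hypotheses. Then polynomially many queries suffice, and polynomial time suffices exactly when P = NP (Theorem 3).

We do not obtain a fully polynomial algorithm with unrestricted hypotheses, and we do not rule one out. Our bound is superpolynomial in $m$ even when $k$ is fixed.

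### 1.2 Relation to earlier work

We know of no published algorithm that takes advantage of an unknown basis of unbounded size. Apart from Bshouty's bound in terms of CNF size, the available bounds are those for arbitrary $m$-term DNF formulas. These are $2^{O(n^{1/3}\log m\log n)}$, due to Klivans and Servedio [13], and $n^{O(1)}2^{\tilde O(\sqrt m)}$, due to Alman, Nadimpalli, Patel, and Servedio [2].

Gopalan, Nisan, Servedio, Talwar, and Wigderson [12] computed functions of sensitivity $s$ by a local rule: the value at a point is the majority of the values at any $2s+1$ neighbors. Their rule is available in every set of directions, so they can move straight toward a fixed Hamming ball. Our functions may have sensitivity $n$. Our rules are available only in certain directions, and those directions must be learned.

To choose the directions we use Littlestone's Standard Optimal Algorithm [14], run along a fixed ordering of the variables. Alon, Hanneke, Holzman, and Moran [3] used it in this way to disambiguate partial concept classes (see also [10]). The ingredients that we believe are new are the covering of ambiguous patterns (Lemma 1), the use of the predictor's mistakes as directions for local rules, and the bound on the resulting recursion (Lemma 4).

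Section 5 adapts known techniques. Sweeping through the variables to find most of a term is due to Blum and Rudich [7]. The word "stem," and the suppression of long terms by a random perturbation, come from [2]. The search for relevant variables is that of Blum, Hellerstein, and Littlestone [6].

In Section 6, the upper bound combines Bshouty's algorithm with the reweighting method of Clarkson and of Brönnimann and Goodrich [8]. The lower bound uses products of coloring instances, as Alekhnovich et al. [1] did for DNF hypotheses.

## 2 Preliminaries

### 2.1 Basic Definitions

We identify the variables with $[n]=\{1,\dots,n\}$, where $n\ge2$. Logarithms are to base 2. For an assignment $a\in\{0,1\}^n$, the *neighbor* $a^i$ is obtained by flipping bit $i$. The assignment $a$ is *positive* for $f$ if $f(a)=1$, and *negative* otherwise. We write $[a,b]$ for the subcube of assignments that agree with $a$ and $b$ wherever those two agree.

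A *literal* is a pair $(i,c)$, and $a$ satisfies it if $a_i=c$. A *pattern* is a set $\sigma$ of literals on distinct variables, and $\mathrm{var}(\sigma)$ is its set of variables. An assignment *extends* $\sigma$ if it satisfies every literal of $\sigma$. We regard the terms of a DNF formula as patterns. The assignment $\sigma/a$ extends $\sigma$ and agrees with $a$ elsewhere. A *projection* of $f$ is a function $a\mapsto f(\sigma/a)$, which may also be viewed as a function of the variables outside $\mathrm{var}(\sigma)$.

The *DNF size* of $f$ is the least number of terms in a DNF formula for $f$. A DNF formula is *unate* if no variable occurs in it with both signs. We write $\mathcal R^*$ for the class of conjunctions of any number of unate DNF formulas.

### 2.2 Query Learning

We use Angluin's model [4]. A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* presents a hypothesis $h$. It returns "yes" if $h\equiv f$, and otherwise an arbitrary *counterexample* $a$ with $h(a)\ne f(a)$. The learner must produce a hypothesis equivalent to $f$.

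Hypotheses are Boolean circuits unless stated otherwise, and the time needed to write them counts toward the running time. An algorithm learns *in terms of* $\mathcal R^*$ if all its hypotheses, including its output, are formulas in $\mathcal R^*$.

### 2.3 Monotone Dimension

The monotone closure $\mathcal M_b(f)$ is the function that is 1 on $a$ exactly when $[b,a]$ contains a positive assignment of $f$. A set $B$ is a *monotone basis* for $f$ if $f=\bigwedge_{b\in B}\mathcal M_b(f)$. Equivalently,

> for every negative assignment $q$, there is a $b\in B$ such that $[b,q]$ contains no positive assignment.

The least size of a basis is the monotone dimension $Mdim(f)$. This agrees with the definition in the introduction [11, Lemma 1]. Taking a projection increases neither the DNF size nor the monotone dimension.

Throughout, $m\ge2$ and $k\ge1$ are upper bounds on the DNF size and the monotone dimension of the target.

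## 3 Small monotone dimension limits ambiguity

In this section we define the parameter that controls our algorithm, and we bound it in terms of $k$ and $m$.

Let $a$ extend the pattern $\sigma$. The *view* of $a$ through $\sigma$ is the vector
$$\big(f(a^i)\big)_{i\in\mathrm{var}(\sigma)}.$$
The pattern $\sigma$ is *ambiguous* for $f$ if some positive assignment and some negative assignment both extend $\sigma$ and have the same view through it. Thus, if $\sigma$ is not ambiguous, the view determines $f(a)$ for every $a$ extending $\sigma$. Let $\mathcal A(f)$ consist of the ambiguous patterns together with the empty pattern.

**Lemma 1** *If $f$ has DNF size at most $m$ and $Mdim(f)\le k$, then there is a set $C$ of at most $km$ assignments such that every pattern in $\mathcal A(f)$ is extended by a member of $C$.*

**Proof:** The claim is trivial for constant $f$. Otherwise, fix a DNF formula with at most $m$ terms and a basis $B$ of size at most $k$. Let
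$$C=\{T/b : T\text{ is a term},\ b\in B\}.$$

Suppose a positive $p$ and a negative $q$ show that $\sigma$ is ambiguous. Choose a term $T$ satisfied by $p$, and choose $b\in B$ such that $[b,q]$ contains no positive assignment. We show that $T/b$ extends $\sigma$.

Let $i\in\mathrm{var}(\sigma)$, so that $p_i=q_i$. If $i\in\mathrm{var}(T)$, then $(T/b)_i=p_i$. If not, then $p^i$ satisfies $T$. The two views are equal, so $f(q^i)=f(p^i)=1$. Hence $q^i\notin[b,q]$, which means that $b_i=q_i$. Again $(T/b)_i=p_i$. ∎

We write $\sigma+(i,c)$ for $\sigma\cup\{(i,c)\}$ when $i$ is larger than every variable of $\sigma$. Let $\mathcal A$ be any family of patterns containing the empty pattern. Define $\mathrm{rank}_{\mathcal A}(\sigma)=-1$ for $\sigma\notin\mathcal A$. For $\sigma\in\mathcal A$, define
$$\mathrm{rank}_{\mathcal A}(\sigma)=\max_i\Big(1+\min_{c\in\{0,1\}}\mathrm{rank}_{\mathcal A}\big(\sigma+(i,c)\big)\Big).$$
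Here $i$ ranges over the variables larger than all those of $\sigma$, and an empty maximum is 0. This is the Littlestone dimension for a fixed ordering of the variables.

Enlarging $\mathcal A$ cannot decrease any rank. All ranks can be computed in time polynomial in $n$ and $|\mathcal A|$, by processing longer patterns first.

The *ambiguity dimension* of $f$ is $Adim(f)=\mathrm{rank}_{\mathcal A(f)}(\emptyset)$.

**Lemma 2** *If $f$ has DNF size at most $m$ and $Mdim(f)\le k$, then $Adim(f)\le\log(km)$.*

**Proof:** We show, by downward induction on the length of $\sigma\in\mathcal A(f)$, that if $\sigma$ has rank $j$ then at least $2^j$ members of $C$ extend it. For $j=0$ this is Lemma 1. For $j>0$, there is an $i$ such that $\sigma+(i,0)$ and $\sigma+(i,1)$ both have rank at least $j-1$. Each is extended by at least $2^{j-1}$ members of $C$, and no assignment extends both. Taking $\sigma=\emptyset$ proves the lemma. ∎

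## 4 Functions of small ambiguity dimension are learnable in quasi-polynomial time

The learner will maintain a family $\mathcal A\subseteq\mathcal A(f)$ and treat every other pattern as unambiguous until it sees evidence to the contrary. We first show how such a family organizes the cube.

### 4.1 Parsing an assignment

Fix a family $\mathcal A$ containing the empty pattern, and an integer $d\ge\mathrm{rank}_{\mathcal A}(\emptyset)$.

The *parser* reads an assignment $a$ from left to right. Its *state* is a pattern $\sigma\in\mathcal A$, initially empty. At position $i$ it predicts the bit $c$ that maximizes $\mathrm{rank}_{\mathcal A}(\sigma+(i,c))$, choosing 0 in case of a tie. If $a_i=c$, the state is unchanged. Otherwise $i$ is a *mistake*, and the parser forms $\sigma'=\sigma+(i,a_i)$.

- If $\sigma'\in\mathcal A$, then $\sigma'$ becomes the state.
- If $\sigma'\notin\mathcal A$, then $\sigma'$ is output as a *block* of $a$, and the state becomes empty.

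Thus $a$ extends each of its blocks, and no block belongs to $\mathcal A$.

Let $e(a)\in\{0,1\}^n$ be the indicator vector of the mistakes. Write $a\prec a'$ if $e(a)$ is lexicographically smaller than $e(a')$. Since $e(a)$ determines $a$, this is a total order.

An interval $I\subseteq[n]$ is *clean* in $a$ if no block of $a$ has all its variables in $I$. Whether $I$ is clean depends only on the bits of $a$ up to the right end of $I$. A string $u\in\{0,1\}^I$ is *simple* if $u=a|_I$ for *some* assignment $a$ in which $I$ is clean. Put
$$Q=(2n+1)^{2d+1},$$
which bounds the number of patterns with at most $2d+1$ literals.

**Lemma 3** *The parser has the following properties.*

1. *Every state it reaches has at most $d$ literals, and every block has at most $d+1$.*
2. *If $i$ is a mistake of $a$, then $a^i\prec a$.*
3. *There are at most $Q$ simple strings on any interval.*

**Proof:** At a mistake, $\sigma'$ has the smaller of the two ranks being compared, so its rank is less than that of $\sigma$. The empty pattern has rank at most $d$, and every state has rank at least 0. This proves (1).

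The parser behaves identically on $a$ and $a^i$ before position $i$, and it makes the same prediction at $i$. That prediction is wrong for $a$ and right for $a^i$. This proves (2).

Let $I$ be clean in $a$. At most one block is completed while the parser is in $I$, because a second block would lie entirely in $I$. Form the pattern consisting of the state on entering $I$ and the literals of $a$ at the mistakes in $I$. Each of its literals belongs either to that one block or to the state on leaving $I$. It therefore has at most $2d+1$ literals. The pattern specifies the entering state and the positions of the mistakes in $I$, and from these we recover $a|_I$ by running the parser. This proves (3). ∎

### 4.2 Choosing blocks

Call $a$ *basic* if it has no block. The mistakes of a basic assignment are the variables of a member of $\mathcal A$. So there are at most $|\mathcal A|$ basic assignments, and they can be listed in time polynomial in $n$ and $|\mathcal A|$.

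For any other assignment $a$, we will compute the value at $a$ from its view through one of its blocks. Flipping a bit can change the parse of everything to its right and create many new blocks, so the choice of block matters.

Fix a binary tree of depth $\lceil\log n\rceil$ whose leaves are $1,\dots,n$ in order. The sets of leaves below its nodes are the *tree intervals*. List them in postorder, so that each interval comes after all intervals to its left and all intervals strictly inside it.

For nonbasic $a$, let $I(a)$ be the first tree interval in this list that is not clean in $a$. Let $\beta(a)$ be the first block of $a$ lying in $I(a)$. The *successors* of $a$ are the assignments $a^i$ with $i\in\mathrm{var}(\beta(a))$. Basic assignments have no successors. By Lemma 3, every successor of $a$ precedes $a$ in the order $\prec$.

**Lemma 4** *From any assignment $x$, at most $2n(Q+1)^{\lceil\log n\rceil}$ assignments can be reached by repeatedly passing to a successor.*

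**Proof:** We claim that for every reachable $a$ there is a position $t$ such that

(i) every tree interval strictly to the left of $t$ is clean in $a$, and

(ii) for every tree interval $J$ strictly to the right of $t$, the string $a|_J$ is simple or equals $x|_J$.

For $a=x$, take $t=1$. Now suppose that $a$ and $t$ satisfy the claim, and let $a'=a^{t'}$ be a successor of $a$. Write $I=I(a)$, so that $t'\in I$. Since $I$ is not clean in $a$, property (i) shows that the right end of $I$ is at least $t$.

We verify the claim for $a'$ and $t'$. Let $J$ be a tree interval that does not contain $t'$. Then $a'|_J=a|_J$, and $J$ is either disjoint from $I$ or strictly inside it.

*Case 1: $J$ is to the left of $t'$.* Then $J$ comes before $I$ in postorder, so it is clean in $a$. The assignments $a$ and $a'$ agree up to the right end of $J$, so $J$ is clean in $a'$.

*Case 2: $J$ is to the right of $t'$ and inside $I$.* Again $J$ is clean in $a$. It need not be clean in $a'$, but the string $a'|_J=a|_J$ is simple.

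*Case 3: $J$ is to the right of $I$.* Then $J$ is strictly to the right of $t$, and (ii) applies to $a|_J=a'|_J$.

This proves the claim. The set $[n]\setminus\{t\}$ is the union of at most $\lceil\log n\rceil$ tree intervals, namely the siblings of the nodes on the path from $t$ to the root. By the claim and Lemma 3, there are at most $Q+1$ possibilities for $a$ on each of them. There are $2n$ choices of $t$ and $a_t$. ∎

### 4.3 The algorithm

Besides $\mathcal A$, the learner keeps a partial table $\Gamma$. An entry $\Gamma(\sigma,v)=c$ records that some assignment extending $\sigma$ has view $v$ through $\sigma$ and has value $c$ under $f$. Initially $\mathcal A=\{\emptyset\}$ and $\Gamma$ is empty.

The hypothesis is defined by recursion along $\prec$:
$$
h(a)=\begin{cases}
f(a)&\text{if $a$ is basic},\\[2pt]
\Gamma\Big(\beta(a),\ \big(h(a^i)\big)_{i\in\mathrm{var}(\beta(a))}\Big)&\text{otherwise},
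\end{cases}
$$
where a missing entry is read as 0. The learner repeats the following steps.

1. Compute the ranks, and query $f$ on all basic assignments.
2. Ask an equivalence query with $h$. Halt if the answer is "yes."
3. Given a counterexample $x$, compute $h$ and query $f$ on all assignments reachable from $x$. Let $a$ be the $\prec$-least of them with $h(a)\ne f(a)$. Let $\sigma=\beta(a)$, and let $v$ be the view of $a$ through $\sigma$.
4. If $\Gamma(\sigma,v)$ is missing, set it to $f(a)$. Otherwise, add $\sigma$ to $\mathcal A$.

**Theorem 1** *This algorithm learns every Boolean function $f$ on $n$ variables. If $d=Adim(f)$, it makes $n^{O(d+1)}$ equivalence queries and runs in time $n^{O((d+1)\log n)}$.*

**Proof:** We first show that $\mathcal A\subseteq\mathcal A(f)$ throughout. The assignment $a$ in Step 3 is not basic, since $h$ is correct on basic assignments. By the minimality of $a$, the hypothesis is correct on every successor of $a$. So $h(a)$ is computed by looking up $(\sigma,v)$.

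If this entry is present, it equals $h(a)\ne f(a)$. The assignment that created the entry extends $\sigma$ and has view $v$, as does $a$, but the two have different values. Hence $\sigma$ is ambiguous, as required.

It follows that $\mathrm{rank}_{\mathcal A}(\emptyset)\le d$ in every round, so Lemmas 3 and 4 apply. Each execution of Step 4 adds a new entry to $\Gamma$ or a new pattern to $\mathcal A$, because blocks do not belong to $\mathcal A$. The pattern involved has at most $d+1$ literals. There are therefore at most $(2^{d+1}+1)Q=n^{O(d+1)}$ counterexamples.

To evaluate $h(x)$, list the assignments reachable from $x$ and process them in increasing order. By Lemma 4 this takes time $n^{O((d+1)\log n)}$. The same bound holds for Step 3. The evaluation procedure can be converted into a circuit with polynomial overhead, using the known value $\mathrm{rank}_{\mathcal A}(\emptyset)$ to bound its running time. ∎

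Lemma 2 now gives the following.

**Corollary 1** *Functions with $n$ variables, DNF size at most $m$, and monotone dimension at most $k$ are learnable in time $(km)^{O(\log^2 n)}$.*

The exponent in Theorem 1 must grow at least linearly with $d$. Suppose every positive assignment of $f$ has exactly $d$ ones. Then an ambiguous pattern sets at most $d$ variables to 1, and so $Adim(f)\le d$. There are $2^{\binom nd}$ such functions, and some of them take $\Omega\big(\binom nd\big)$ bits to describe.

## 5 The dependence on the number of variables is polynomial

In this section we reduce the learning of $f$ to the learning of polynomially many projections, each with $m^{O(1)}$ relevant variables. Fix a DNF formula for $f$ with at most $m$ terms. We assume for now that $m$ is known.

Let $t$ be a power of 2. A *$t$-splitting* is a partition of $[n]$ into parts $S_1,\dots,S_t$, some possibly empty, together with an assignment $r$.

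**Lemma 5** *A family $\mathcal H_t$ of $t$-splittings with the following property can be constructed in time polynomial in $n$ and $t$. For any collection of at most $s$ patterns, each with at least $2st^2$ literals, there is a splitting in $\mathcal H_t$ such that each of the patterns has, in each part, a literal falsified by $r$.*

**Proof:** Embed $[n]$ in the smallest field of characteristic 2 with at least $\max(n,2t)$ elements. Each map $i\mapsto \lambda i+\mu$ defines a splitting: $\log t$ bits of the image give the part containing $i$, and one more bit gives $r_i$. For random $\lambda$ and $\mu$, these choices are uniform and pairwise independent.

Fix a part and a pattern with $w$ literals. The number of its literals that lie in this part and are falsified by $r$ has mean $w/2t$ and a smaller variance. By Chebyshev's inequality, it is zero with probability less than $2t/w\le1/(st)$. A union bound completes the proof. ∎

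Let $L=8m^5$. A pattern $U$ is a *stem* of a term $T$ if $U\subseteq T$ and $|T\setminus U|\le L$.

**Lemma 6** *Given a positive assignment $p$, one can use membership queries to compute, in time polynomial in $n$ and $m$, a list of patterns containing a stem of some term satisfied by $p$.*

**Proof:** Let $t$ be the least power of 2 with $t\ge m$. For each part $S$ of each splitting in $\mathcal H_t$, do the following. Starting from $p$, visit each variable of $S$ once, and flip it if the resulting assignment is positive. Let $p'$ be the final assignment, and put
$$U=\{(i,p'_i): f((p')^i)=0\}$$
on the list.

By Lemma 5, there is a splitting in which every part meets every difference $T\setminus T'$ of two terms that has at least $8m^4$ literals. For each term falsified by $p$, mark one variable on which it is falsified. At most $m-1$ variables are marked, so some part $S$ of this splitting contains none of them.

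Consider the sweep through $S$. A term falsified by $p$ stays false because of its mark. A term that becomes false stays false because no variable is flipped twice. Hence the terms satisfied by $p'$ are satisfied throughout the sweep. Let $\mathcal T$ be this nonempty set of terms.

A variable of $S$ that was flipped occurs in no term of $\mathcal T$. A variable of $S$ that could not be flipped occurs in all of them, with the same sign. So for $T,T'\in\mathcal T$, the difference $T\setminus T'$ misses $S$, and it therefore has fewer than $8m^4$ literals.

Clearly $U\subseteq\bigcap\mathcal T$. If a literal of $\bigcap\mathcal T$ is missing from $U$, then the corresponding neighbor of $p'$ satisfies a term outside $\mathcal T$. Each such term is satisfied by at most one neighbor of $p'$. Thus, for every $T\in\mathcal T$,
$$|T\setminus U|\le(m-1)\,8m^4+m\le L.\qquad∎$$

From now on, let $t$ be the least power of 2 greater than $L+m$. A pattern $U$ and a splitting in $\mathcal H_t$ define a *panel* of projections $F_1,\dots,F_t$ of $f$. The projection $F_j$ fixes $\mathrm{var}(U)$ according to $U$, and fixes $S_j\setminus\mathrm{var}(U)$ according to $r$. The panel *accepts* $a$ if $a$ extends $U$ and $F_j(a)=1$ for more than $m$ values of $j$. Put $\nu=2m^2t^2=O(m^{12})$.

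**Lemma 7** *Panels have the following properties.*

1. *No panel accepts a negative assignment of $f$.*
2. *If $U$ is a stem of $T$, then every panel for $U$ accepts every assignment satisfying $T$.*
3. *For every $U$, there is a panel for $U$ in which each projection has at most $\nu$ relevant variables.*

**Proof:** Let $a$ be a negative assignment extending $U$. For each term, mark a variable on which $a$ falsifies it. Then $F_j(a)=0$ unless $S_j$ contains one of these at most $m$ marks. This proves (1).

If $a$ satisfies $T$ and $U$ is a stem of $T$, then $a$ extends $U$. Moreover, $F_j(a)=1$ unless $S_j$ meets $\mathrm{var}(T\setminus U)$. At least $t-L>m$ parts miss this set. This proves (2).

For (3), delete from each term its literals on $\mathrm{var}(U)$. Apply Lemma 5 to those of the resulting patterns that have at least $2mt^2$ literals. With the splitting it provides, the corresponding terms are false in every $F_j$. The other terms involve at most $m\cdot2mt^2=\nu$ unfixed variables. ∎

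We can now prove the main theorem.

**Theorem 2** *There is a deterministic algorithm that, given only $n$ and access to membership and equivalence queries, learns every function of DNF size at most $m$ and monotone dimension at most $k$ in time*
$$n^{O(1)}\,(km)^{O(\log^2 m)}.$$

**Proof:** We attach a *sublearner* to each projection $F$ in a panel. It keeps a set $J$ of variables known to be relevant to $F$, initially empty. It runs the algorithm of Theorem 1 on the function $F^J$ of the variables in $J$ obtained by setting all other variables to 0. Its current hypothesis $h_F$ is the hypothesis of that algorithm's pending equivalence query.

Suppose the sublearner is given an $a$ with $h_F(a)\ne F(a)$. If $F^J(a)=F(a)$, it passes $a|_J$ on as a counterexample. Otherwise, it sets the bits of $a$ outside $J$ to 0, one at a time, until the value of $F$ changes. This identifies a new relevant variable, which it adds to $J$ before restarting. If $|J|$ would exceed $\nu$, the whole panel is discarded.

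Each $F^J$ is a projection of $f$ on at most $\nu$ variables. By Corollary 1, the total work of a sublearner, and the number of counterexamples it can receive, are at most $n^{O(1)}(km)^{O(\log^2 m)}$.

The main algorithm starts with no panels. Its hypothesis is the disjunction of the acceptance conditions of the surviving panels, with $h_F$ substituted for each $F$. On a counterexample $a$, it finds all the values $F(a)$ by membership queries. If $h_F(a)\ne F(a)$ for some $F$, it gives $a$ to that sublearner.

Otherwise, call $a$ *unexplained*. In this case the hypothesis is 1 on $a$ exactly when some surviving panel accepts $a$. By Lemma 7(1), $a$ must be positive and accepted by no surviving panel. The algorithm applies Lemma 6 to $a$, and creates all the panels for every pattern on the resulting list.

For each listed pattern, the panel given by Lemma 7(3) is never discarded. By Lemma 7(2), then, no term satisfied by an unexplained counterexample has had a stem listed before. Afterward, at least one such term has. So there are at most $m$ unexplained counterexamples, and only $(nm)^{O(1)}$ sublearners are ever created. Every other counterexample advances a sublearner. The time bound follows.

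If $m$ is unknown, try the values $2,4,8,\dots$ in its place. Abandon a trial when an unexplained counterexample is negative, or when the number of unexplained counterexamples exceeds the trial value. The sublearners use neither $k$ nor the true DNF size, so each trial obeys the same time bound. The first trial value that is at least the DNF size succeeds. ∎

## 6 Poly-time learning in terms of conjunctions of unate DNF formulas is hard

The hypotheses above are quite unlike those of the monotone theory. In this section we determine what can be done in polynomial time with hypotheses from $\mathcal R^*$. We first show that there is no informational obstacle.

**Lemma 8** *DNF formulas can be learned in terms of $\mathcal R^*$ using queries whose number and size are polynomial in $n$, $m$, and $k$. If P = NP, this can be done in time polynomial in $n$, $m$, and $k$.*

**Proof:** Assume first that $m$ and $k$ are known. To *walk* a positive assignment $p$ toward $b$, repeatedly flip a bit on which it differs from $b$, as long as some such flip leaves it positive. The outcome lies in $[b,p]$. If the outcome satisfies the term $T$, then it equals $T/b$. So for fixed $b$ there are at most $m$ possible outcomes.

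The learner works in phases. In each phase it chooses a nonempty set $B$ and runs Bshouty's algorithm as if $B$ were a basis. That is, for each $b\in B$ it keeps a set $X_b$ of outcomes, initially empty. It lets $H_b(a)=1$ exactly when $X_b$ meets $[b,a]$. This is a unate DNF formula with $|X_b|$ terms. The hypothesis is $\bigwedge_{b\in B}H_b$.

A positive counterexample is rejected by some $H_b$, and walking it toward $b$ yields a new member of $X_b$. Thus, after at most $m|B|$ positive counterexamples, the learner either succeeds or receives a negative counterexample $q$.

In the latter case, it knows a positive assignment in $[b,q]$ for each $b\in B$. It walks all of these toward $q$, obtaining a set $Y$ of at most $m$ outcomes. Let $G(a)=1$ exactly when $Y$ misses $[q,a]$. Then $G$ is a CNF formula with at most $m$ clauses. No member of $B$ satisfies $G$, but some member of every monotone basis for $f$ does. This ends the phase.

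It remains to choose $B$. Give each assignment the weight $2^j$, where $j$ is the number of formulas $G$ from earlier phases that it satisfies. The *share* of a formula is the fraction of the total weight carried by its satisfying assignments. Choose $B$ to contain a satisfying assignment of every CNF formula with at most $m$ clauses and share at least $1/(2k)$.

Such a set exists with $|B|\le9kmn$, even for the smaller threshold $1/(8k)$. Indeed, there are at most $3^{mn}$ formulas to consider, and $9kmn$ independent weighted samples miss a given one with probability at most $e^{-9mn/8}<3^{-mn}$.

Each $G$ therefore has share less than $1/(2k)$. After $j$ phases the total weight is at most $2^ne^{j/(2k)}$, while some member of a minimum basis has weight at least $2^{j/k}$. Hence $j<4kn$. This proves the first statement.

Now suppose P = NP. Every #P function can be approximated within any constant factor in deterministic polynomial time with a $\Sigma_2^p$ oracle [15]. So shares can be estimated within a factor of 2 in polynomial time. Require $B$ to contain a satisfying assignment of every formula whose estimated share is at least $1/(4k)$. This covers all formulas of share at least $1/(2k)$, and only formulas of share at least $1/(8k)$. A suitable $B$ of size at most $9kmn$ thus exists. The requirement is a coNP condition, so $B$ can be found in polynomial time.

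If $m$ and $k$ are unknown, use a common guess for both, and double it whenever one of the bounds above is exceeded. ∎

For the converse we use a theorem of Zuckerman [16]: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor of $N^{1-\varepsilon}$.

**Lemma 9** *If a deterministic algorithm learns DNF formulas in terms of $\mathcal R^*$ in time polynomial in $n$, $m$, and $k$, then P = NP.*

**Proof:** Let the running time be at most $(nmk)^c$ for an integer $c\ge1$, and put $r=10c$. Take a graph $(V,E)$ with $N$ vertices and chromatic number $\chi$, and orient its edges arbitrarily.

Introduce a variable $y_v$ for each vertex and $z_e$ for each edge. Let $\rho_v$ be the pattern that sets $z_e=1$ for edges entering $v$ and $z_e=0$ for edges leaving $v$. Then $\rho_u$ and $\rho_v$ conflict exactly when $u$ and $v$ are adjacent. Define
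$$g=\bigvee_{u\ne v}y_uy_v\ \vee\ \bigvee_{v\in V}\ \bigvee_{\ell\in\rho_v}(y_v\wedge\neg\ell).$$
Let $f$ be the disjunction of $r$ copies of $g$ on disjoint variables. It has at most $rN^2$ variables and at most $2rN^2$ terms.

We claim that $Mdim(f)\le\chi^r$. In a negative assignment $q$ of $g$, either all the $y$ variables are 0, or a single $y_v$ is 1 and $q$ extends $\rho_v$. For each class of an optimal coloring, take an assignment that sets all the $y$ variables to 0 and extends $\rho_v$ for every $v$ in the class. These assignments form a basis for $g$. In the first case any of them serves for $q$, and in the second case the one for the class of $v$ does. The $r$-tuples of these assignments form a basis for $f$.

For each $v$, fix a negative assignment $q_v$ of $g$ with $y_v=1$. For $\mathbf v\in V^r$, let $q_{\mathbf v}=(q_{v_1},\dots,q_{v_r})$. Let $X$ consist of these $N^r$ negative assignments of $f$ and all their neighbors.

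Run the learner on $f$, answering equivalence queries with counterexamples from $X$, until it produces a formula $h=h_1\wedge\dots\wedge h_s$ in $\mathcal R^*$ that agrees with $f$ on $X$. Since $r$ is constant, this takes time polynomial in $N$. The running time of the learner gives
$$s\le(2r^2N^4\chi^r)^c.$$

For $i\le s$ and $j\le r$, let
$$I_{ij}=\{v_j:\mathbf v\in V^r,\ h_i(q_{\mathbf v})=0\}.$$
Each $I_{ij}$ is an independent set. To see this, suppose $h_i$ rejects $q_{\mathbf u}$ and $q_{\mathbf v}$, where $u_j$ and $v_j$ are joined by an edge $e$. The two assignments give opposite values to $z_e$ in copy $j$. Flipping that variable in either one yields a positive assignment in $X$, which $h_i$ must accept. This is impossible, since $h_i$ is unate.

Let $W\subseteq V$ be nonempty. Some $h_i$ rejects $q_{\mathbf v}$ for at least $|W|^r/s$ tuples $\mathbf v\in W^r$. These tuples lie in $\prod_j(I_{ij}\cap W)$, so $|I_{ij}\cap W|\ge s^{-1/r}|W|$ for some $j$. Greedily covering $V$ by the sets $I_{ij}$ therefore gives a coloring with $\chi'$ colors, where $\chi'\le N$ and, for large $N$,
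$$\chi'\le s^{1/r}(1+\ln N)\le N^{1/2}\chi^c.$$
Combining the two bounds,
$$\chi'\le N^{1-1/c}\big(N^{1/2}\chi^c\big)^{1/c}=N^{1-1/(2c)}\,\chi.$$
By Zuckerman's theorem, P = NP. ∎

Lemmas 8 and 9 together give the last theorem.

**Theorem 3** *DNF formulas can be learned in terms of $\mathcal R^*$ with membership and equivalence queries whose number and size are polynomial in the number of variables, the DNF size, and the monotone dimension. They can be so learned in deterministic time polynomial in these parameters if and only if P = NP.*

## References

[1] Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., and Pitassi, T. (2008), The complexity of properly learning simple concept classes, *J. Comput. System Sci.* **74**, 16–34.

[2] Alman, J., Nadimpalli, S., Patel, S., and Servedio, R. (2025), Faster exact learning of $k$-term DNFs with membership and equivalence queries, arXiv:2507.20336.

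[3] Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021), A theory of PAC learnability of partial concept classes, *in* "Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science."

[4] Angluin, D. (1988), Queries and concept learning, *Machine Learning* **2**, 319–342.

[5] Angluin, D., Hellerstein, L., and Karpinski, M. (1993), Learning read-once formulas with queries, *J. ACM* **40**, 185–210.

[6] Blum, A., Hellerstein, L., and Littlestone, N. (1995), Learning in the presence of finitely or infinitely many irrelevant attributes, *J. Comput. System Sci.* **50**, 32–40.

[7] Blum, A. and Rudich, S. (1995), Fast learning of $k$-term DNF formulas with queries, *J. Comput. System Sci.* **51**, 367–373.

[8] Brönnimann, H. and Goodrich, M. (1995), Almost optimal set covers in finite VC-dimension, *Discrete Comput. Geom.* **14**, 463–479.

[9] Bshouty, N. (1995), Exact learning Boolean functions via the monotone theory, *Information and Computation* **123**, 146–153.

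[10] Cheung, T.-M., Hatami, H., Hatami, P., and Hosseini, K. (2023), Online learning and disambiguations of partial concept classes, arXiv:2303.17578.

[11] Feigelson, A. and Hellerstein, L. (1998), Conjunctions of unate DNF formulas: Learning and structure, *Information and Computation* **140**, 203–228.

[12] Gopalan, P., Nisan, N., Servedio, R., Talwar, K., and Wigderson, A. (2015), Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions, arXiv:1508.02420.

[13] Klivans, A. and Servedio, R. (2004), Learning DNF in time $2^{\tilde O(n^{1/3})}$, *J. Comput. System Sci.* **68**, 303–318.

[14] Littlestone, N. (1988), Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2**, 285–318.

[15] Stockmeyer, L. (1985), On approximation algorithms for #P, *SIAM J. Comput.* **14**, 849–861.

[16] Zuckerman, D. (2007), Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3**, 103–128.
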